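# The Size of Conventional Logistic Regression Tests Given a Gaussian Design Breaks Down Exactly at Dimension $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Demirkaya and Lv argued that conventional p-values in logistic regression with a Gaussian or uniform orthonormal design break down under the global null at dimension $p\asymp n^{2/3}$. No breakdown occurs there under the global null. We show that the exponent is nevertheless exact for the size of the test, that is, its largest rejection probability, given the design, over nuisance coefficients of bounded signal strength. For both designs, provided that $\limsup p/n<1/2$, the Wald, score and likelihood ratio tests of one coefficient have asymptotically correct size if and only if $p=o(n^{2/3})$. When $p^{3/2}/n$ converges, the limiting size is an explicit function of the ground state energy of a spherical spin glass. For $s$-sparse nuisance vectors and well-conditioned Gaussian designs, the threshold becomes $p\sqrt{s\log(ep/s)}\asymp n$. In particular, when $p/n$ has a limit in $(0,1/2)$, one nonzero coefficient drives the size of the Sur–Candès corrected test to one. The least favorable coefficients depend on the design.

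## 1. Introduction

A regression p-value is normally interpreted with the design held fixed. The hypothesis $\beta_1=0$ leaves the other coefficients free, so a level-$\alpha$ test should reject with probability at most $\alpha$ whatever their values. In the linear model this requirement costs nothing, since the null law of the $t$-statistic does not involve the other coefficients. In a nonlinear model it does involve them. How many covariates can be included before some value of the nuisance coefficients invalidates the p-value?

Fan, Demirkaya and Lv [6] raised the problem of locating such a breakdown point in generalized linear models. For deterministic designs they gave conditions for validity in the range $p=o(n^{1/2})$; see also [7, 12], and [9] for the role of this barrier in general estimating equations. For logistic regression with a Gaussian or uniform orthonormal design, they asserted a breakdown at $p\asymp n^{2/3}$ under the global null. They left open how the breakdown point depends on the number of signals, their magnitude and the correlation among the covariates.

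Later work has followed two lines. For the likelihood ratio test of the whole coefficient vector, the exponent $2/3$ goes back to Portnoy [12], and it was recently shown to be sharp for Gaussian logistic designs [2, 11]. That test has no nuisance parameter. For a single coefficient, Sur, Chen and Candès [15], Sur and Candès [14] and Zhao, Sur and Candès [16] proved that a constant rescaling yields valid p-values for Gaussian designs, even when $p$ is proportional to $n$. Their theorems fix the coefficients first and then average over the design. They leave the impression that nothing happens to an individual p-value at $n^{2/3}$.

We show that individual p-values do break down there, once the design is held fixed and the nuisance coefficients range over a set. With at most $s$ signals and bounded signal strength, the governing quantity is

$$
\tau_n=\frac pn\sqrt{s\log(ep/s)} .
$$

Our results cover both designs of [6] when $s=p-1$, and well-conditioned Gaussian designs for every $s$.

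- If $\tau_n\to0$, the conventional p-values are valid given the design, uniformly in the nuisance coefficients. Without sparsity this extends the range from $n^{1/2}$ to $n^{2/3}$.
- If $\tau_n\to\infty$ and $\limsup p/n<1/2$, the size tends to one, and no constant rescaling repairs it. The range therefore cannot be extended further.
- If $\tau_n$ has a finite positive limit, we find the limiting size in two cases: no sparsity, and $s=o(p)$ with independent standard Gaussian covariates.

To our knowledge, neither the threshold nor the limiting size has been obtained before. The first result also shows that the assertion of [6] about the global null does not hold as stated.

Several of our tools have precedents. The shift that causes the breakdown is a uniform version of the classical first-order bias of the maximum likelihood estimator (MLE) [4]. The lower bound hides a direction in the design by the second moment method, as is done for spiked tensors in [10]. When $p\asymp n$, it also uses a limit theorem from [14, 16] and the leave-one-out method of [5, 15]. The ground state formula is due to [3, 8]. A gap between design-conditional and unconditional inference was emphasized, in a different problem, by Robins and Ritov [13].

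Section 2 sets up the problem and establishes validity. Section 3 gives the lower bound and the critical limits. Section 4 works out three examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Conditional validity of p-values in low dimensions

### 2.1. Test statistics and technical conditions

Let $b(t)=\log(1+e^t)$, and let scalar functions act on vectors componentwise. Given the $n\times p$ design $X$, the responses $y_1,\dots,y_n$ are independent Bernoulli variables with mean vector $b'(X\beta)$. We write $P_\beta(\cdot\mid X)$ for their law, $\ell$ for the log-likelihood, and

$$
A(\beta)=X^T\operatorname{diag}\{b''(X\beta)\}X
$$

for the information matrix. Let $\hat\beta$ be the MLE and $\tilde\beta$ the MLE under $\beta_1=0$. Throughout, $T$ denotes any one of

$$
\frac{\hat\beta_1}{[A(\hat\beta)^{-1}]_{11}^{1/2}},\qquad
\frac{\hat\beta_1}{[A(\beta)^{-1}]_{11}^{1/2}},\qquad
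\partial_1\ell(\tilde\beta)\,[A(\tilde\beta)^{-1}]_{11}^{1/2},\qquad
\operatorname{sgn}(\hat\beta_1)\{2\ell(\hat\beta)-2\ell(\tilde\beta)\}^{1/2}.
$$

These are the Wald statistic, its version with the true information studied in [6], the score statistic and the signed likelihood ratio statistic. We set $T=0$ if the MLE does not exist. The conventional p-value is $2\Phi(-|T|)$.

**Condition 1.** The sparsity satisfies $1\le s\le p-1$, and one of the following holds.

(a) We have $s=p-1$. Either $X\sim N(0,I_n\otimes\Sigma)$ with $\Sigma$ nonsingular, or $n^{-1/2}X$ is uniform on the Stiefel manifold $V_p(\mathbb R^n)$, in which case we put $\Sigma=I_p$.

(b) We have $X\sim N(0,I_n\otimes\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$ for a constant $C_0$.

Fix $R\in(0,\infty)$ and a level $\alpha\in(0,1)$. The null parameter set and the size of the test are

$$
\mathcal B=\{\beta:\ \beta_1=0,\ \|\beta\|_0\le s,\ \beta^T\Sigma\beta\le R^2\},\qquad
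S_n=\sup_{\beta\in\mathcal B}P_\beta\{2\Phi(-|T|)\le\alpha\mid X\}.
$$

The size is a function of $X$, and its limits are understood in probability.

### 2.2. Conventional p-values below the threshold

**Theorem 1 (Validity).** *Assume Condition 1 and $\tau_n\to0$. Then*

$$
\sup_{\beta\in\mathcal B}\ \sup_{t\in\mathbb R}\ \big|P_\beta(T\le t\mid X)-\Phi(t)\big|\to0
$$

*in probability. In particular, $S_n\to\alpha$.*

Under the global null, the reduction in Section A.1 turns every design in Condition 1 into the standard Gaussian one. Theorem 1 with $s=1$ therefore shows that $T$ is asymptotically standard normal at $\beta=0$, for all these designs, whenever $p=o(n/\sqrt{\log n})$. Thus Theorems 2 and 3 of [6] do not hold as stated. Their proof replaces coordinatewise normal limits by exact joint normality of the MLE, so it bears on the joint law and not on one p-value.

## 3. Conditional nonuniformity of p-values in diverging dimensions

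### 3.1. A shift created by nonlinearity

Let $G$ denote a standard normal variable. For a signal strength $\gamma\ge0$, put

$$
w_\gamma=E\,b''(\gamma G),\qquad \nu_\gamma=E\{G^2b''(\gamma G)\},\qquad c_\gamma=\frac{E\,b''''(\gamma G)}{\nu_\gamma},
$$

and define

$$
f_\gamma(t)=\frac{c_\gamma\,t\,b''(t)-b'''(t)}{2w_\gamma^{3/2}}
=\frac{b''(t)\{c_\gamma t+\tanh(t/2)\}}{2w_\gamma^{3/2}}. \tag{1}
$$

This function is odd in $t$ and not identically zero. It is bounded and Lipschitz in $(\gamma,t)$ when $\gamma$ ranges over a bounded set. Gaussian integration by parts gives $E\{Gf_\gamma(\gamma G)\}=0$.

Take $\Sigma=I_p$, and let $x$ be the first column of a Gaussian design. Proposition 1 in the Appendix shows that, when $\tau_n=O(1)$, the conditional law of $T$ is approximately normal with variance one and mean

$$
\frac pn\cdot\frac{x^Tf_{\|\beta\|}(X\beta)}{\sqrt n}.
$$

For a fixed null vector $\beta$, the column $x$ is independent of $X\beta$, and the second factor is $O_P(1)$. Its maximum over $\mathcal B$, however, has order $\sqrt{s\log(ep/s)}$. Some nuisance direction happens to be nonlinearly associated with the tested covariate. In the linear model $b'''\equiv0$ and the shift is absent.

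To describe the maximum, let $G,G'$ be standard normal with correlation $q$, and set

$$
\xi_\gamma(q)=E\{f_\gamma(\gamma G)f_\gamma(\gamma G')\}.
$$

By the Hermite expansion, $\xi_\gamma$ is a power series with nonnegative coefficients and no terms of degree below three. Also $\xi_\gamma'(1)=\gamma^2Ef_\gamma'(\gamma G)^2<\infty$. For such a series define

$$
\mathrm{GS}(\xi)=\inf_\phi\ \frac12\int_0^1\Big\{\xi''(q)\phi(q)+\frac1{\phi(q)}\Big\}\,dq, \tag{2}
$$

where $\phi$ ranges over nonnegative, nonincreasing, concave, continuous functions on $[0,1]$. This is the ground state energy of the spherical spin glass with covariance $\xi$ [3, 8]. The arithmetic–geometric mean inequality and the choice of a constant $\phi$ give

$$
\int_0^1\sqrt{\xi''(q)}\,dq\le \mathrm{GS}(\xi)\le\sqrt{\xi'(1)}. \tag{3}
$$

In particular, $0<\mathrm{GS}(\xi_\gamma)<\infty$ for $\gamma>0$.

### 3.2. Main results

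Let $g_{\rm MLE}$ be the existence boundary of Candès and Sur [1]. For a Gaussian design with $p/n\to\kappa_0\in(0,1/2)$, we have $g_{\rm MLE}(\kappa_0)>0$, and the MLE exists with probability tending to one at any signal strength below this value. Put $g_{\rm MLE}(0)=\infty$.

**Theorem 2 (Breakdown).** *Assume Condition 1, $\tau_n\to\infty$ and $p/n\to\kappa_0\in[0,1/2)$. Then for some constant $c>0$,*

$$
\sup_{\beta\in\mathcal B}P_\beta(|T|\ge c\,\tau_n\mid X)\to1
$$

*in probability. In particular, $S_n\to1$. For Gaussian designs the supremum may be restricted to $\beta^T\Sigma\beta=\gamma^2$, for any fixed $\gamma\in(0,R]$ with $\gamma<g_{\rm MLE}(\kappa_0)$; the constant $c$ then depends on $\gamma$.*

Thus most designs admit a null distribution under which the p-value is typically below $\exp(-c^2\tau_n^2/2)$. The corrected likelihood ratio test of [14, 16] divides $T$ by a constant depending on $(\kappa_0,\gamma)$. Its size given the design also tends to one, even when $\gamma$ is known.

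For the critical window, write $\Psi_\alpha(m)=P\{|G+m|\ge\Phi^{-1}(1-\alpha/2)\}$.

**Theorem 3 (Size at the threshold).** *Suppose that $\tau_n\to\tau\in(0,\infty)$.*

*(a) Under Condition 1(a), where the assumption reads $p^{3/2}/n\to\tau$,*

$$
S_n\to\Psi_\alpha\{\tau\,\mathcal E(R)\},\qquad \mathcal E(R)=\max_{0\le\gamma\le R}\mathrm{GS}(\xi_\gamma).
$$

*(b) If $X\sim N(0,I_n\otimes I_p)$ and $s=o(p)$, then*

$$
S_n\to\Psi_\alpha\Big\{\tau\max_{0\le\gamma\le R}\sqrt{2\xi_\gamma(1)}\Big\}.
$$

*Both limits lie strictly between $\alpha$ and $1$.*

Applying the three theorems along subsequences gives the following.

**Corollary 1.** *Assume Condition 1(a) and $\limsup p/n<1/2$. Then $S_n\to\alpha$ if and only if $p=o(n^{2/3})$, and $S_n\to1$ if and only if $p/n^{2/3}\to\infty$.*

## 4. Examples

**Example 1 (Signal magnitude).** As $\gamma\to0$, Taylor expansion in (1) gives $f_\gamma(\gamma G)=-\gamma^3(G^3-3G)/24+O(\gamma^5)$ in $L^2$, together with the corresponding expansion of the derivative in $G$. By (3),

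$$
\{1/6-o(1)\}R^3\le\mathcal E(R)\le\{1/\sqrt{32}+o(1)\}R^3\qquad(R\to0).
$$

Without sparsity, every fixed $R>0$ gives the exponent $2/3$. The constant vanishes at a cubic rate as the parameter set shrinks to the global null.

**Example 2 (Sparsity and correlation).** Take the Gaussian design with $\Sigma=(\varrho^{|j-l|})$ used in the simulations of [6], with fixed $|\varrho|<1$. If $s\asymp p^{\vartheta}$ for some $0\le\vartheta<1$, the threshold is

$$
p\asymp\big(n/\sqrt{\log n}\big)^{2/(2+\vartheta)},
$$

whatever the value of $\varrho$. Every exponent between $2/3$ and $1$ therefore occurs.

**Example 3 (One signal).** For a standard Gaussian design and $s=1$, the threshold is $p\asymp n/\sqrt{\log n}$, and Theorem 3(b) gives the size there. When $p/n\to\kappa_0\in(0,1/2)$, one covariate with an arbitrarily small fixed coefficient makes the null covariate significant with probability tending to one. Which covariate does so depends on $X$.

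## 5. Discussions

For the designs of [6], the exponent $2/3$ is the exact limit of the fixed-design guarantee for an individual conventional p-value. As proposed there, the cause is the nonlinearity of the mean function. The failure, however, needs nonzero nuisance coefficients suited to the realized design. It does not conflict with [14, 15, 16], where the coefficients are chosen independently of the design. It shows that this independence is essential to those guarantees.

Our lower bound concerns the conventional statistics and their rescalings, and does not exclude other tests that remain valid in higher dimensions. We have not treated a growing signal bound $R$, or the limiting size under sparsity outside the setting of Theorem 3(b). All results are asymptotic, and Example 1 indicates that the effect can be small in moderate samples with weak signals.

## Appendix A. Proofs of main results

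We write $\kappa=p/n$, $d=p-1$ and $k=s\log(ep/s)$, so that

$$
\tau_n=\kappa\sqrt k,\qquad \max\{s,\log(ep)\}\le k\le p.
$$

Positive constants $c,C$ do not depend on $n$. Norms without subscripts are Euclidean or operator norms, $B_R$ is the ball of radius $R$, and "whp" means with probability tending to one.

### A.1. Reduction and preliminary lemmas

Let $x\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$ have independent standard normal entries, and let $z_i^T$ be the rows of $Z$. Each design can be represented as

$$
X=(\sigma x+Zv,\ ZD)
$$

with $\sigma>0$ and $D$ invertible. For a Gaussian design, $D=\Sigma_{-1}^{1/2}$, where $\Sigma_{-1}$ is the covariance of the last $d$ covariates. For the orthonormal design, take $D=(Z^TZ/n)^{-1/2}$, and let the first column be the residual of $x$ on $Z$, scaled to length $\sqrt n$. The resulting law is invariant under left rotations and hence uniform.

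The four statistics are unchanged by this reparametrization. We therefore take $X=(x,Z)$ from now on, with null parameter $\beta=(0,a)$ and $a$ in a set $\mathcal T\subset\mathbb R^d$.

- For a Gaussian design, $\mathcal T$ is the intersection of $B_R$ with a deterministic union of $\binom ds\le e^k$ subspaces of dimension $s$.
- For the orthonormal design, $\mathcal T=\{a:\|Za\|\le R\sqrt n\}$. If $p\le n/2$, it contains $B_{R/2}$ whp. If $p=o(n)$, it lies between $B_{R-\varepsilon}$ and $B_{R+\varepsilon}$ whp for each $\varepsilon\in(0,R)$.

Write $a=\gamma u$ with $\|u\|=1$, and put

$$
\theta=Za,\qquad \tilde\beta=(0,\tilde a),\qquad r=y-b'(Z\tilde a),
$$

with $r=0$ if $\tilde a$ does not exist. Then $Z^Tr=0$. We use $P_a$ and $E_a$ for the law of $y$ given the design. Neither this law nor $r$ involves $x$.

Let $H(\beta)=n^{-1}EA(\beta)$. It is Lipschitz in $\beta$ because $b'''$ is bounded. If $\|\beta\|=\gamma$, it has eigenvalue $\nu_\gamma$ along $\beta$ and eigenvalue $w_\gamma$ on the orthogonal complement.

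**Lemma 1.** *Fix $K\ge1$.*

*(i) If $p\le n/2$, then whp $\|X\|\le2\sqrt n$ and $A(\beta)\succeq c_KnI$ for all $\beta\in B_K$. The same bound holds after deleting any one row.*

*(ii) Suppose that $p=o(n)$. Let $F:\mathbb R^2\to\mathbb R$ be a fixed Lipschitz function, and put $L=\log(1/\kappa)$. Then whp, for all $\beta,\beta'\in B_K$ and all unit vectors $v$, each of the following is at most $\kappa^{1/3}$:*

$$
\Big|\frac1n\sum_i\big[F\{(X\beta)_i,(X\beta')_i\}-EF\{(X\beta)_i,(X\beta')_i\}\big]\Big|,\qquad
\frac1n\sum_i\{(Xv)_i^2-L^2\}_+,
$$

$$
\|n^{-1}A(\beta)-H(\beta)\|,\qquad n^{-1}\|X^Tb'''(X\beta)-EX^Tb'''(X\beta)\|.
$$

*Proof.* (i) The norm bound is standard. For small $\varepsilon$, a given submatrix with at least $(1-\varepsilon)n$ rows has smallest singular value at least $0.1\sqrt n$, except with probability $e^{-0.004n}$. There are at most $(e/\varepsilon)^{\varepsilon n}$ such submatrices, so for a small fixed $\varepsilon$ the bound holds whp for all of them. For $\beta\in B_K$, fewer than $\varepsilon n/2$ entries of $X\beta$ exceed $3K/\sqrt\varepsilon$ in absolute value. On the other rows $b''$ is bounded below, which proves the claim.

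(ii) By symmetrization with Gaussian multipliers and the Sudakov–Fernique inequality, the supremum of the first quantity has expectation at most $CK\operatorname{Lip}(F)\sqrt\kappa$.

Let $\chi_L$ denote clipping to $[-L,L]$. Apply this bound to $\chi_L(t')^2$, $b''(t)\chi_L(t')^2$ and $b'''(t)\chi_L(t')$, whose Lipschitz constants are $O(L^2)$. We have

$$
(t^2-L^2)_+=t^2-\chi_L(t)^2,\qquad \|X^TX/n-I\|=O_P(\sqrt\kappa),\qquad E(G^2-L^2)_+=o(\kappa).
$$

Hence the second quantity is $O_P(L^2\sqrt\kappa)$ uniformly. It controls the clipping error in the last two, since $|t-\chi_L(t)|\le(t^2-L^2)_+$ for $L\ge1$. All four suprema are thus $O_P(L^2\sqrt\kappa)=o_P(\kappa^{1/3})$. ∎

We shall use the following fact, which follows by differentiating along rays.

**(C)** Suppose that a concave function has Hessian at most $-c_KnI$ on the unit ball about a point, and that its gradient at that point has norm $m<c_Kn$. Then it has a maximizer within distance $m/(c_Kn)$ of the point.

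**Lemma 2.** *Suppose that the event of Lemma 1(i) holds, $\|a\|\le K$, $\tilde a$ exists with $\|\tilde a\|\le K-1$, and $|x^Tr|<c_Kn$. Then the MLE exists and*

$$
T=\omega\,n^{-1/2}x^Tr,\qquad c\le\omega\le C.
$$

*If the event of Lemma 1(ii) also holds, then*

$$
|\omega-w_\gamma^{-1/2}|\le C(\kappa^{1/3}+\|\tilde a-a\|+|x^Tr|/n).
$$

*Proof.* The gradient of $\ell$ at $\tilde\beta$ is $(x^Tr)e_1$. By (C), $\hat\beta$ exists in $B_K$, and

$$
\hat\beta-\tilde\beta=(x^Tr)\bar A^{-1}e_1,
$$

where $\bar A$ is the average of $A$ over the segment between the two estimators. Taylor's formula at $\hat\beta$ gives $2\ell(\hat\beta)-2\ell(\tilde\beta)=(\hat\beta-\tilde\beta)^T\check A(\hat\beta-\tilde\beta)$, with $\check A$ a weighted average over the same segment. For the four statistics, $\omega/\sqrt n$ therefore equals

$$
\frac{[\bar A^{-1}]_{11}}{[A(\hat\beta)^{-1}]_{11}^{1/2}},\qquad
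\frac{[\bar A^{-1}]_{11}}{[A(\beta)^{-1}]_{11}^{1/2}},\qquad
[A(\tilde\beta)^{-1}]_{11}^{1/2},\qquad
[\bar A^{-1}\check A\bar A^{-1}]_{11}^{1/2}.
$$

All the information matrices here have eigenvalues in $[c_Kn,n]$, which gives the first claim. After division by $n$, they differ from $H(\beta)$ by at most the stated error. Since $\beta_1=0$, we have $H(\beta)e_1=w_\gamma e_1$, which gives the second claim. ∎

The next lemma expands the residual vector uniformly in $a$. Define

$$
W=\operatorname{diag}\{b''(\theta)\},\qquad J=Z^TWZ,\qquad M=ZJ^{-1}Z^T,\qquad Q=I-WM,
$$

$$
\eta=y-b'(\theta),\qquad g=M\eta,\qquad \psi_i=\tfrac12b'''(\theta_i)(g_i^2-E_ag_i^2).
$$

**Lemma 3.** *Let $p=o(n)$. There is an event $\mathcal Z_n$, depending only on $Z$ and holding whp, on which the following is true for every $a\in B_R$. We have $\|Q\|\le C$ and $\|\operatorname{Cov}_a(\psi)\|\le C(p+\log n)/n$. There is an event $\Omega_a$ determined by $(Z,y)$, with $P_a(\Omega_a^c)\le C\kappa$, on which $\tilde a$ exists, $\|\tilde a-a\|<1$, and*

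$$
r=Q(\eta-\psi)+\kappa\,w_\gamma^{1/2}f_\gamma(\theta)+\rho. \tag{4}
$$

*Moreover,*

$$
E_a[\|\tilde a-a\|^2;\Omega_a]\le C\kappa,\qquad E_a[\|\rho\|^2;\Omega_a]\le C(1+n\kappa^{7/3}).
$$

*Proof.* Let $\mathcal Z_n$ be the event that the conclusions of Lemma 1 hold with $K=R+2$ for vectors whose first coordinate is zero, and that

$$
\sum_i\|z_i\|^6\le Cnp^3,\qquad \sum_i(\|z_i\|^2-p)^2\le n^2,\qquad \max_i\|z_i\|^2\le C(p+\log n). \tag{5}
$$

The bounds in (5) hold whp by Chebyshev's inequality, Markov's inequality and the chi-square tail bound, respectively.

*Step 1: Moments.* On $\mathcal Z_n$ we have $\|M\|+\|Q\|\le C$ and $\sum_jM_{ij}^2\le C\|z_i\|^2/n$. The $\eta_j$ are independent, centered and bounded. Hence $E_ag_i^{2m}\le C_m(\|z_i\|^2/n)^m$, and every coordinate of $Z^T\eta$ has fourth moment at most $Cn^2$. Summing, and using Cauchy–Schwarz termwise for the last bound, we obtain

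$$
E_a\|g\|_4^4\le Cn\kappa^2,\qquad E_a\|g\|_6^6\le Cn\kappa^3,\qquad E_a\big[\|g\|_4^4\|Z^T\eta\|^2\big]\le Cn^2p\kappa^2. \tag{6}
$$

For $v\in\mathbb R^n$, the quadratic form $\sum_iv_ig_i^2=\eta^TM\operatorname{diag}(v)M\eta$ has variance at most

$$
C\|M\operatorname{diag}(v)M\|_F^2\le C\sum_iv_i^2\|z_i\|^2/n.
$$

With (5), this proves the covariance bound.

*Step 2: One Newton step.* Let $\Omega_a=\{\|Z^T\eta\|<c_Kn\}$. Since $E_a\|Z^T\eta\|^2=\operatorname{tr}J\le np$, we have $P_a(\Omega_a^c)\le C\kappa$. On $\Omega_a$, fact (C) shows that $\tilde a$ exists. Both $\tilde a$ and $a^1=a+J^{-1}Z^T\eta$ lie within $\|Z^T\eta\|/(c_Kn)<1$ of $a$. This gives the bounds on $\tilde a-a$.

For $t\in\mathbb R^n$ put $N(t)=b'(\theta+t)-b'(\theta)-Wt$, and let $\delta=Z(\tilde a-a^1)$. Then $Z(\tilde a-a)=g+\delta$ and $r=\eta-W(g+\delta)-N(g+\delta)$. Because $Qr=r$ and $QWZ=0$,

$$
r=Q\eta-QN(g+\delta). \tag{7}
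$$

The restricted score equals $-Z^TN(g)$ at $a^1$ and vanishes at $\tilde a$. Strong concavity and $|N_i(g)|\le Cg_i^2$ give

$$
\|\tilde a-a^1\|^2\le Cn^{-1}\|g\|_4^4. \tag{8}
$$

*Step 3: The Taylor remainder.* Let $\zeta_i=N_i(g+\delta)-\frac12b'''(\theta_i)g_i^2$. The derivative of $N_i$ at $t_i$ is at most $C\min(1,|t_i|)$ in absolute value. Hence

$$
|\zeta_i|\le C|g_i|^3+C|\delta_i|\min(1,|g_i|+|\delta_i|).
$$

Write $\delta=\|\tilde a-a^1\|Zv$ with $\|v\|=1$. Using $(Zv)_i^2\le L^2+\{(Zv)_i^2-L^2\}_+$ and Lemma 1(ii), we find

$$
\|\zeta\|^2\le C\|g\|_6^6+C\|\tilde a-a^1\|^2\big\{L^2(\|g\|^2+\|\delta\|^2)+n\kappa^{1/3}\big\}.
$$

By Step 2, $\|g\|^2+\|\delta\|^2\le C\|Z^T\eta\|^2/n$. Thus (6) and (8) yield

$$
E_a[\|\zeta\|^2;\Omega_a]\le Cn(\kappa^3+L^2\kappa^3+\kappa^{7/3})\le Cn\kappa^{7/3}. \tag{9}
$$

*Step 4: The mean.* Since $MWM=M$, we have $E_ag_i^2=z_i^TJ^{-1}z_i$. Lemma 1(ii) gives

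$$
\big\|nJ^{-1}-w_\gamma^{-1}(I-uu^T)-\nu_\gamma^{-1}uu^T\big\|\le C\kappa^{1/3}. \tag{10}
$$

Consequently,

$$
|E_ag_i^2-\kappa/w_\gamma|\le Cn^{-1}\big\{\big|\|z_i\|^2-p\big|+(z_i^Tu)^2+\kappa^{1/3}\|z_i\|^2\big\}.
$$

By (5) and $\|Zu\|^2\le4n$, the vector of these errors has norm at most $C(1+\kappa^{4/3}\sqrt n)$.

Next, Lemma 1(ii) and Gaussian integration by parts show that $n^{-1}Z^Tb'''(\theta)$ is within $\kappa^{1/3}$ of $\{Eb''''(\gamma G)\}a$. With (10), this gives

$$
\|Qb'''(\theta)-b'''(\theta)+c_\gamma W\theta\|\le C\kappa^{1/3}\sqrt n.
$$

It follows from (1) that $-\frac12Q\{b'''(\theta_i)E_ag_i^2\}_{i\le n}$ is within $C(1+\kappa^{4/3}\sqrt n)$ of $\kappa w_\gamma^{1/2}f_\gamma(\theta)$. Substituting in (7) and using (9) proves (4) and the bound on $\rho$. ∎

### A.2. Proof of Theorem 1

By the reduction, it suffices to treat Gaussian designs, with $R$ enlarged in the orthonormal case. Define

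$$
\mathcal G(a)=n^{-1/2}x^Tf_{\|a\|}(Za).
$$

Given $Z$, this is a centered Gaussian process, odd in $a$. When $\|Z\|\le2\sqrt n$, its increments have standard deviation at most $C\|a-a'\|$.

For $0<\varepsilon\le R$, the set $\mathcal T$ has an $\varepsilon$-net of log-cardinality at most $k+s\log(3R/\varepsilon)$. Dudley's entropy bound therefore gives

$$
E\Big[\sup_{a,a'\in\mathcal T,\ \|a-a'\|\le\varepsilon}|\mathcal G(a)-\mathcal G(a')|\ \Big|\ Z\Big]\le C\varepsilon\sqrt{k\log(3R/\varepsilon)}. \tag{11}
$$

Taking $\varepsilon=R$ and $a'=0$, we obtain $\kappa\sup_{\mathcal T}|\mathcal G|=O_P(\tau_n)$. Theorem 1 now follows from the next proposition.

**Proposition 1.** *For a Gaussian design with $\tau_n=O(1)$,*

$$
\sup_{a\in\mathcal T}\sup_t\big|P_a(T\le t)-\Phi\{t-\kappa\mathcal G(a)\}\big|\to0\quad\text{in probability.}
$$

*Proof.* Since $k\ge\log(ep)$, the assumption forces $\kappa\to0$. We first check that

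$$
(n^{-1}+\kappa^{7/3})\,s\log n\to0. \tag{12}
$$

We have $s\le p$ and $s\le C\kappa^{-2}$, so $s\le Cn^{2/3}$. This handles the first term. If $p\le n^{0.9}$, the second term is at most $C\kappa^{1/3}\log n\to0$. If $p>n^{0.9}$, then $s\le Cn^{0.2}$. In that case $s\log n\le Ck$, and the second term is at most $C\kappa^{1/3}$.

Let $\mathcal N\subset\mathcal T$ be a $1/n$-net with $\log|\mathcal N|\le Cs\log n$, and condition on $Z\in\mathcal Z_n$. For each $a$,

$$
n^{-1}E_a[(x^T\rho)^2;\Omega_a]=x^TV_ax,
$$

where $V_a$ is positive semidefinite, does not depend on $x$, and has trace at most $C(n^{-1}+\kappa^{7/3})$. Gaussian concentration gives

$$
P\{x^TV_ax>(1+t)^2\operatorname{tr}V_a\mid Z\}\le e^{-t^2/2}.
$$

By a union bound and (12), $\max_{a\in\mathcal N}x^TV_ax\to0$ in probability.

We turn to the other random terms in (4). The following bounds hold whp, uniformly in $a$.

- The variable $n^{-1/2}x^TQ\psi$ is centered with variance $o(1)$, by Lemma 3.
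- We have $x^TQ\eta=x^T\eta-x^TWM\eta$. The last term is centered with variance $x^TWMWx\le C\|Z^TWx\|^2/n\le Cn\kappa^{2/3}$. Indeed, $Z^TWx$ is the off-diagonal block of $A(\beta)$, and the corresponding block of $H(\beta)$ is zero.
- The sum $x^T\eta$ has variance $x^TWx=n\{w_\gamma+o(1)\}$. Its Berry–Esseen error is at most $C\|x\|_\infty/\sqrt n=o(1)$.

Thus, uniformly over $a\in\mathcal N$, the law of $n^{-1/2}x^Tr$ under $P_a$ is within $o_P(1)$, in Kolmogorov distance, of

$$
N\{\kappa w_\gamma^{1/2}\mathcal G(a),\ w_\gamma\}. \tag{13}
$$

If $\|a-a'\|\le1/n$, the Kullback–Leibler divergence between $P_a$ and $P_{a'}$ is at most $\|Z(a-a')\|^2/8\le1/(2n)$. The mean and variance in (13) change by $O(n^{-1/2})$. The approximation therefore extends to all of $\mathcal T$.

Finally, $\kappa\sup_{\mathcal T}|\mathcal G|=O_P(1)$, so $n^{-1/2}x^Tr$ is uniformly tight. By Lemma 3, $\tilde a-a\to0$ in $P_a$-probability, uniformly in $a$. Lemma 2 then shows that $T-(nw_\gamma)^{-1/2}x^Tr\to0$ in the same sense. ∎

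### A.3. Proof of Theorem 2

Fix $0<\gamma<g_{\rm MLE}(\kappa_0)$ with $\gamma\le R$, or with $\gamma\le R/2$ for the orthonormal design. The assumption $\tau_n\to\infty$ implies $k\to\infty$ and $p/\sqrt n\to\infty$. We first find a function of the linear predictor that correlates with the residuals. We then plant this function in $x$ without noticeably changing the law of the design.

**Part 1: A function that correlates with the residuals.** We claim that there are constants $c,K$ and an odd function $h:\mathbb R\to[-1,1]$ with $E\{Gh(\gamma G)\}=0$ for which the following holds. For deterministic $a$ of norm $\gamma$, whp under the joint law of $(Z,y)$,

$$
\tilde a\text{ exists},\qquad \|\tilde a\|\le K-1,\qquad h(\theta)^Tr\ge cp. \tag{14}
$$

By rotation invariance, the probability of (14) does not depend on the direction of $a$.

*The case $\kappa_0=0$.* Take $h=f_\gamma/\|f_\gamma\|_\infty$ and apply Lemma 3. We have

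$$
h(\theta)^TQ(\eta-\psi)=O_P(\sqrt n),\qquad h(\theta)^T\rho=O_P(\sqrt n+n\kappa^{7/6}),
$$

and both are $o_P(p)$. By the law of large numbers, the remaining term of (4) contributes $p\{w_\gamma^{1/2}\xi_\gamma(1)/\|f_\gamma\|_\infty+o_P(1)\}$. Since $\xi_\gamma(1)>0$, this proves (14).

*The case $\kappa_0>0$.* We use the following result [16, Lemma 3.1 of the arXiv version], which builds on [14]. For a standard Gaussian design with $d/n\to\kappa_0$ and $\|a\|=\gamma<g_{\rm MLE}(\kappa_0)$, the MLE $\tilde a$ exists whp, and

$$
a^T\tilde a/\gamma^2\to\alpha_*,\qquad \|(I-uu^T)\tilde a\|\to\sigma_* \tag{15}
$$

in probability. The finite constants $\alpha_*,\sigma_*$ depend only on $(\kappa_0,\gamma)$. This gives the first two assertions in (14).

We have $\sigma_*>0$. Indeed, given $(\theta,y)$, the component orthogonal to $u$ of the score at $\alpha_*a$ is $N(0,\|y-b'(\alpha_*\theta)\|^2I_{d-1})$. Its norm is at least $cn$ whp. The score is $n$-Lipschitz and vanishes at $\tilde a$, so $\|\tilde a-\alpha_*a\|\ge c$ whp.

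Let $\tilde a^{(i)}$ be the restricted MLE without observation $i$, set to zero if it does not exist. Put $t_i=z_i^T\tilde a^{(i)}$. The leave-one-out score at $\tilde a$ is $-r_iz_i$. By Lemma 1(i) and (C), whp all these estimators exist and satisfy

$$
\tilde a-\tilde a^{(i)}=r_i\bar J_i^{-1}z_i,\qquad \bar J_i\succeq c_KnI,
$$

where $\bar J_i$ is an averaged information matrix. Hence, for a constant $\Lambda$,

$$
\|\tilde a-\tilde a^{(i)}\|\le Cn^{-1/2},\qquad z_i^T\tilde a=t_i+\lambda_ir_i,\qquad 0\le\lambda_i\le\Lambda. \tag{16}
$$

Apply the first bound to the sample without observation 1. Since $z_1$ is independent of that sample, $t_1=z_1^T\tilde a^{(12)}+o_P(1)$, where $\tilde a^{(12)}$ omits observations 1 and 2. The same holds for $t_2$. By (15) for $\tilde a^{(12)}$, the triples $(\theta_i,t_i,y_i)$, $i=1,2$, converge jointly to two independent copies of

$$
(\Theta,\ \alpha_*\Theta+\sigma_*G,\ Y).
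$$

Here $\Theta\sim N(0,\gamma^2)$, $Y$ is Bernoulli with mean $b'(\Theta)$ given $\Theta$, and $G$ is independent of both. By exchangeability and Chebyshev's inequality, the average over $i$ of any bounded, almost everywhere continuous function of $(\theta_i,t_i,y_i)$ converges in probability to its expectation under this law.

The identity $r_i=y_i-b'(t_i+\lambda_ir_i)$ gives $r^-(t_i,y_i)\le r_i\le r^+(t_i,y_i)$, where

$$
r^-(t,1)=b'\{-t-\Lambda b'(-t)\},\qquad r^+(t,1)=b'(-t),
$$

$$
r^-(t,0)=-1,\qquad r^+(t,0)=-b'(t-\Lambda).
$$

Let $m^\pm(\vartheta)=E[r^\pm(\alpha_*\Theta+\sigma_*G,Y)\mid\Theta=\vartheta]$. The functions $e^tr^\pm(t,1)$ are bounded by one and tend to one as $t\to\infty$, while $r^\pm(t,0)\to-1$. If $\alpha_*>0$, dominated convergence gives

$$
m^\pm(\vartheta)=\{1+o(1)\}e^{-\alpha_*\vartheta+\sigma_*^2/2}-\{1+o(1)\}e^{-\vartheta}\qquad(\vartheta\to\infty).
$$

Thus $m^+$ is eventually negative if $\alpha_*>1$. Since $\sigma_*>0$, $m^-$ is eventually positive if $0<\alpha_*\le1$. The latter also holds if $\alpha_*\le0$, because the contribution of $Y=1$ then stays bounded away from zero. In every case there are $\vartheta_0>0$ and a sign $\varsigma$ such that whp

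$$
\varsigma\sum_i1\{\theta_i>\vartheta_0\}\,r_i\ge cn.
$$

The map $(Z,y)\mapsto(-Z,1-y)$ preserves the joint law and changes the signs of $\theta$ and $r$. Hence $h_0(t)=\varsigma\operatorname{sgn}(t)1\{|t|>\vartheta_0\}$ satisfies $h_0(\theta)^Tr\ge2cn$ whp.

It remains to remove the linear Hermite coefficient. With $\chi_m$ denoting clipping to $[-m,m]$, put

$$
h_1=h_0-\frac{E\{\Theta h_0(\Theta)\}}{E\{\Theta\chi_m(\Theta)\}}\,\chi_m .
$$

The ratio stays bounded as $m\to\infty$. Since $\theta^Tr=0$ and $|r_i|\le1$,

$$
|\chi_m(\theta)^Tr|\le\sum_i(|\theta_i|-m)_+=n\{E(|\Theta|-m)_++o_P(1)\}.
$$

For a large fixed $m$, we obtain $h_1(\theta)^Tr\ge cn$ whp. Then $h=h_1/\|h_1\|_\infty$ satisfies (14).

**Part 2: A prior on the nuisance direction.** We construct a law $\pi$ on unit vectors such that, whp, $\gamma u\in\mathcal T$ for every $u$ in its support. For independent $u,u'\sim\pi$, it will satisfy

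$$
E\exp\{c_1k(u^Tu')^2\}\le2 \tag{17}
$$

with a constant $c_1>0$. Under Condition 1(a), the uniform law on the sphere has these properties because $k\le p$.

Under Condition 1(b), take $s$ disjoint blocks of $m=\lfloor d/s\rfloor$ coordinates. Let $v$ have one nonzero entry $\pm s^{-1/2}$ in each block, with positions and signs independent and uniform. Set $u=Dv/\|Dv\|$, so that $\gamma u\in\mathcal T$.

For $t\ge0$ and $l=\log(em)$,

$$
1+(\cosh t-1)/m\le\exp(2t^2/l). \tag{18}
$$

If $t\ge l/2$, the left side is at most $e^t$. If $t\le l/2$, then $(\cosh t-1)/m\le\frac12t^2e^{1-l/2}\le t^2/l$. This proves (18).

The function $t\mapsto\cosh\sqrt t-1$ is superadditive. Applying this and (18) in each block gives

$$
E\exp(v^T\upsilon)\le\exp\{2\|\upsilon\|^2/(sl)\}\qquad\text{for every }\upsilon\in\mathbb R^d.
$$

Now $sl\ge ck$, $|u^Tu'|\le C_0|v^TD^2v'|$ and $\|D^2v'\|\le C_0$. Conditioning on $v'$ yields $P(|u^Tu'|>t)\le2e^{-ckt^2}$, and hence (17).

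**Part 3: Planting.** Let $\epsilon_n=(c_2k/n)^{1/2}$, where $0<c_2\le\min(1,c_1/2)$ is chosen below. Define a law $\mathbb Q$ for $(u,Z,x,y)$ as follows. Draw $u\sim\pi$ and a standard Gaussian $Z$ independently, and put $\theta=\gamma Zu$. Given these, draw $y\sim P_{\gamma u}$. Independently of $y$, draw independent $x_i$ with densities

$$
\{1+\epsilon_n\operatorname{sgn}(t)h(\theta_i)\}\,\Phi'(t).
$$

Given $(X,u)$, the response still follows the null model $P_{\gamma u}$.

Let $\mathcal L$ be the density of the $\mathbb Q$-law of $X=(x,Z)$ with respect to the standard Gaussian law. Put $\xi_h(q)=E\{h(\gamma G)h(\gamma G')\}$, where $G,G'$ have correlation $q$. The Hermite coefficients of $h(\gamma\,\cdot)$ of degrees $0$, $1$ and $2$ vanish, so $|\xi_h(q)|\le|q|^3$. Independence of the rows gives

$$
E\mathcal L^2=E_{u,u'}\{1+\epsilon_n^2\xi_h(u^Tu')\}^n\le E_{u,u'}\exp(c_2k|u^Tu'|^3).
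$$

By (17), the last integrand is bounded in $L^2$. It tends to one in probability, because $k(u^Tu')^2=O_P(1)$ and $k\to\infty$. Hence $E\mathcal L^2\to1$, and the total variation distance between the two laws of $X$ tends to zero. In particular, Lemma 1(i) holds whp under $\mathbb Q$.

Given $(u,Z,y)$, the $x_i$ are independent, with means $\epsilon_n h(\theta_i)E|G|$ and second moments one. Since $\|r\|^2\le n$,

$$
x^Tr=\epsilon_n\,E|G|\;h(\theta)^Tr+O_{\mathbb Q}(\sqrt n).
$$

We have $\epsilon_np=\sqrt{c_2n}\,\tau_n$ and $\epsilon_n\le\sqrt{c_2}$. By (14) and $\tau_n\to\infty$, whp under $\mathbb Q$,

$$
c\sqrt{c_2n}\,\tau_n\le x^Tr\le\sqrt{c_2}\,n.
$$

Take $K\ge\gamma$, and choose $c_2$ so that $\sqrt{c_2}<c_K$. Lemma 2 gives $\mathbb Q(|T|\ge c'\tau_n)\to1$ for a constant $c'>0$. Conditioning on $(X,u)$, we obtain

$$
E_{\mathbb Q}\Big[\sup_{u\in\operatorname{supp}\pi}P_{\gamma u}(|T|\ge c'\tau_n)\Big]\to1.
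$$

The supremum is a function of $X$ with values in $[0,1]$. By the total variation bound, it tends to one in probability under the Gaussian law as well. Since whp all the vectors $\gamma u$ belong to $\mathcal T$, the theorem follows. ∎

### A.4. Proof of Theorem 3

Consider Gaussian designs first. The function $\Psi_\alpha$ is even, and strictly increasing on $[0,\infty)$. The process $\mathcal G$ is odd and $\mathcal T$ is symmetric. Proposition 1 therefore gives

$$
S_n=\Psi_\alpha\Big(\tau_n\,k^{-1/2}\sup_{\mathcal T}\mathcal G\Big)+o_P(1). \tag{19}
$$

Given $Z$, the process has bounded variance. By Gaussian concentration, its supremum over any set differs from its conditional expectation by $O_P(1)$. This is negligible because $k\to\infty$.

Let $Y_\xi$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(u^Tu')$. Fix $\gamma$, and apply Lemma 1(ii) to $F(t,t')=f_\gamma(t)f_\gamma(t')$. Whp, the conditional covariance of $u\mapsto\mathcal G(\gamma u)$ is uniformly within $\kappa^{1/3}$ of that of $Y_{\xi_\gamma}$. Consequently, for every finite set $U$ of unit vectors,

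$$
\Big|E\big[\max_{u\in U}\mathcal G(\gamma u)\mid Z\big]-E\max_UY_{\xi_\gamma}\Big|\le C\kappa^{1/6}\sqrt{\log|U|}. \tag{20}
$$

To see this, add independent $N(0,2\kappa^{1/3})$ variables to the coordinates of either process and apply the Sudakov–Fernique inequality.

**Part (a).** The ground state formula [8, Theorem 1.3 and equation (1.2.3)] states that

$$
d^{-1/2}E\max Y_\xi\to\mathrm{GS}(\xi) \tag{21}
$$

for every nonzero polynomial $\xi$ with nonnegative coefficients and no terms of degree below two. For such $\xi$, the infimum in (2) is attained.

We extend (21) to $\xi=\xi_\gamma$, $\gamma>0$. Let $\xi_m$ be its truncation at degree $m$, and let $\Delta_m=(\xi-\xi_m)'(1)$, which tends to zero. We can write $Y_\xi$ as the independent sum of $Y_{\xi_m}$ and $Y_{\xi-\xi_m}$. The second field has squared increments at most $\Delta_m\|u-u'\|^2$. Sudakov–Fernique gives

$$
0\le E\max Y_\xi-E\max Y_{\xi_m}\le\sqrt{\Delta_md}.
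$$

If $\phi_m$ minimizes (2) for $\xi_m$, then

$$
\mathrm{GS}(\xi_m)\le\mathrm{GS}(\xi)\le\mathrm{GS}(\xi_m)+\Delta_m\phi_m(0)/2.
$$

Concavity gives $\phi_m(q)\ge(1-q)\phi_m(0)$. Hence $\phi_m(0)\xi_m(1)\le2\,\mathrm{GS}(\xi_m)\le2\sqrt{\xi'(1)}$, and $\phi_m(0)$ stays bounded. Letting $m\to\infty$ proves (21) for $\xi_\gamma$.

Here $\mathcal T=B_R$ and $k/d\to1$. Apply (20) to an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^d$ points. By (11), and the same entropy bound for $Y_{\xi_\gamma}$, both discretization errors are at most $C\varepsilon\sqrt{d\log(3/\varepsilon)}$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain

$$
d^{-1/2}\max_{\|a\|=\gamma}\mathcal G(a)\to\mathrm{GS}(\xi_\gamma)\quad\text{in probability.}
$$

Bound (11) also shows that this limit is continuous in $\gamma$, and that $B_R$ can be approximated by finitely many spheres. Thus $k^{-1/2}\sup_{B_R}\mathcal G\to\mathcal E(R)$, and (19) proves (a) for Gaussian designs.

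For the orthonormal design, $B_{R-\varepsilon}\subset\mathcal T\subset B_{R+\varepsilon}$ whp. The same limit follows from the continuity of $\mathcal E$.

**Part (b).** Now $s=o(k)$. Put $\bar\xi=\max_{\gamma\le R}\xi_\gamma(1)$. Lemma 1(ii) on a finite grid of values of $\gamma$, together with the Lipschitz property of $f_\gamma$, gives

$$
\sup_{a\in\mathcal T}\operatorname{var}\{\mathcal G(a)\mid Z\}\le\bar\xi+o_P(1).
$$

For fixed $\varepsilon$, the set $\mathcal T$ has an $\varepsilon$-net of log-cardinality at most $\{1+o(1)\}k$. A union bound on this net and (11), followed by $\varepsilon\to0$, yield

$$
k^{-1/2}\sup_{\mathcal T}\mathcal G\le\sqrt{2\bar\xi}+o_P(1).
$$

For the reverse inequality, choose $\gamma$ with $\xi_\gamma(1)=\bar\xi$, and take $s$ disjoint blocks of $m=\lfloor d/s\rfloor$ coordinates. Let $U$ consist of the vectors with exactly one nonzero entry, equal to $s^{-1/2}$, in each block. Then $\gamma U\subset\mathcal T$, $m\to\infty$ and $\log|U|=s\log m=\{1+o(1)\}k$.

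Inner products within $U$ lie in $[0,1]$, where $\xi_\gamma(q)\le\bar\xi q$. The increments of $Y_{\xi_\gamma}$ on $U$ therefore dominate those of the linear Gaussian field with covariance $\bar\xi\,u^Tu'$. By Sudakov–Fernique, with $G_1,\dots,G_m$ independent standard normal variables,

$$
E\max_UY_{\xi_\gamma}\ge\sqrt{\bar\xi s}\;E\max_{j\le m}G_j=\{1+o(1)\}\sqrt{2\bar\xi k}.
$$

Together with (20), this shows that $k^{-1/2}\sup_{\mathcal T}\mathcal G\to\sqrt{2\bar\xi}$. Equation (19) completes the proof. ∎
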